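# The Best Accuracy per Epoch with Subquadratic Memory for Finite and Infinite Sums in Gaussian Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the best accuracy that a limited-memory method can reach in a given number of passes over a dataset. The setting is a generalized linear model in dimension $d$, with isotropic Gaussian features and parameter, a sample size proportional to $d$, and a regular likelihood. Least squares, logistic regression and some non-convex losses are included. We consider all methods that read the data sequentially and keep $o(d^2)$ bits, with no restriction on their computations. For every fixed number of epochs, their smallest estimation error as $d\to\infty$ is given exactly by a scalar delay equation. A message passing method approaches this error with $O(d\log d)$ bits. An analogous result holds when the data are stored in a fixed number of sufficiently small blocks, which may be loaded in any adaptive order. For ridge regression with the matched penalty, we also obtain the optimal rate of convergence to the finite sum minimizer.

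**Keywords:** finite sum minimization, infinite sum minimization, mini-batch cycles, memory lower bounds, approximate message passing

## 1 Introduction

We study the minimization of an expected loss,

$$\min_{x\in\mathbb R^d} f(x)=\mathbb E[F(x,\xi)],\tag{1}$$

and of its sample average approximation,

$$\min_{x\in\mathbb R^d} f_{\mathcal N}(x)=\frac1N\sum_{i=1}^N F(x,\xi_i),\tag{2}$$

possibly with an $\ell_2$ penalty. Here $\xi=(a,y)$ consists of a feature vector and a label, and $F(x,\xi)=-\log p(y\mid a^Tx)$.

The LSNM-BB method of Krklec Jerinkić, Ruggiero and Trombini [1] spends a *cycle* of several spectral steps on each mini-batch before releasing it. Its authors measure accuracy against epochs, stress the small memory requirement, and propose to discard old blocks of data to reduce it further. This raises a question that oracle lower bounds cannot answer. Suppose that a cycle may perform *any* computation on the loaded block, and that only the information carried between cycles is limited. What accuracy is then possible after $\tau$ epochs?

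We answer this question for isotropic Gaussian features and parameter, with $N/d\to\alpha$, $\tau$ fixed, and a regularity condition on $p$. The likelihood defines a scalar function $\Phi$, given in (4) below. Let $R$ solve

$$R(\tau)=\alpha\int_{\max(\tau-1,0)}^{\tau}\Phi(R(u))\,du.\tag{3}$$

Among sequential methods with $o(d^2)$ bits, the optimal limiting squared distance to the solution of (1) is exactly $1/(1+R(\tau))$ (Theorem 2). This follows from an exact result for methods that work in cycles on fixed blocks (Theorem 1). Corollary 1 treats problem (2) for ridge regression. The memory threshold is sharp up to a logarithm, since $O(d^2\log d)$ bits suffice to solve ridge regression in one epoch.

The closest earlier results are those of Celentano, Montanari and Wu [2] and Montanari and Wu [3]. They prove that approximate message passing (AMP) is optimal among methods composed of a fixed number of matrix–vector products and Lipschitz maps. Our lower bound makes no assumption on the form of the method. It allows exact block solves, sketches, quasi-Newton updates and exponential-time computations.

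One-pass memory lower bounds for regression are proved in [4, 5, 6]. Bounds for several passes are known for discrete learning problems [7] and for tensor PCA and related models [8]. These results concern orders of magnitude of the required resources. For distributed optimization, [9] treats several rounds under structural assumptions, and a single round for arbitrary methods. We know of no earlier exact error formula for unrestricted multi-pass methods with subquadratic memory.

The method attaining our bound is a block version of generalized AMP [10]. Sequential and mini-batch variants appear in [11, 12, 13], and [12] derives the single-pass recursion for mini-batch AMP. We analyze it by the Gaussian conditioning technique of [14, 15]. The main contribution is the lower bound. It uses the comparison of internal and external information from communication complexity [16]. It also uses many nearly orthogonal replicas, a device familiar from spin glass theory [17].

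Section 2 introduces the model and the method, which is analyzed in Section 3. Section 4 proves the lower bound. Section 5 derives the complexity in epochs, and Section 6 discusses the limitations.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $P_V$ for the orthogonal projector onto $V$. The standard Gaussian measure is $\gamma$. Entropy, mutual information and relative entropy are $H$, $I$ and $\mathrm{KL}$. For random quantities, limits and the symbols $o$, $O$ are in probability as $d\to\infty$. The letter $C$ denotes constants depending only on the number $M$ in Assumption 2.

## 2 Limited-memory methods and the BC-AMP method

**Assumption 1.** *The vectors $x_*\sim N(0,I_d/d)$ and $a_1,\dots,a_N\sim N(0,I_d)$ are independent. Given them, the labels are independent, and $y_i$ has density $p(\cdot\mid a_i^Tx_*)$ with respect to a fixed $\sigma$-finite measure. Moreover, $N/d\to\alpha\in(0,\infty)$.*

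Thus $x_*$ solves (1), where the expectation is over a new observation.

**Assumption 2.** *The density $p(y\mid z)$ is positive and twice continuously differentiable in $z$. For some $M$, its score $\psi=\partial_z\log p$ satisfies*

$$|\partial_z\psi(y,z)|\le M,\qquad \psi(y,z')-\psi(y,z)\le M\quad\text{whenever } z'\ge z.$$

This covers linear regression with Gaussian noise, logistic regression and probit regression. It also covers every model whose score and score derivative are bounded, convex or not.

The data are divided in advance into $K$ blocks $D_k=(A_k,y_k)$, each with $(\beta+o(1))d$ observations, where $\beta=\alpha/K$. The rows of $A_k$ are the feature vectors of the block, and $A$ is the full feature matrix.

**Definition 1.** A *block method* with $T$ cycles and $m$ bits has states $W_t\in\{0,1\}^m$, with $W_0$ fixed. In cycle $t$ it selects a block $k_t$ as a function of $W_{t-1}$. It then computes $W_t$ as a function of $(W_{t-1},D_{k_t})$. Its output $\hat x$ is a function of $W_T$. These functions are arbitrary measurable maps, and may depend on $t$, on the model and on an independent random seed.

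A *sequential method* with $\tau$ epochs is defined in the same way, except that it reads $\lfloor\tau N\rfloor$ single observations in the order $1,\dots,N,1,\dots,N,\dots$

We prove the lower bounds for

$$\operatorname{err}(\hat x)=\min_{c\in\mathbb R}\|c\hat x-x_*\|^2\le\|\hat x-x_*\|^2,$$

so they do not depend on an ambiguity of sign or scale.

To define the method, let $Z\sim N(0,1)$ and $Y\sim p(\cdot\mid Z)$, and let $\mathsf B$ be an independent Brownian motion. For $R\ge0$ put

$$\nu=\frac1{1+R},\qquad \Omega_R=\frac{RZ+\mathsf B_R}{1+R}.$$

Then $Z-\Omega_R\sim N(0,\nu)$ is independent of $(\Omega_{R'})_{R'\le R}$. Given $Y=y$ and $\Omega_R=\omega$, the law of $Z$ is $\pi(dz)\propto p(y\mid z)e^{-(z-\omega)^2/(2\nu)}dz$. Denote its mean by $\bar z$ and define

$$g_R(y,\omega)=\int\psi(y,z)\,\pi(dz)=\frac{\bar z-\omega}{\nu},\qquad G_R=g_R(Y,\Omega_R),\qquad \Phi(R)=\mathbb E G_R^2.\tag{4}$$

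The two expressions for $g_R$ agree by integration by parts.

We call $\ell\in C^2(\mathbb R)$ a *profile* if $e^\ell\gamma$ is a probability measure with mean zero, $|\ell''|\le M$, and $\ell'(u')-\ell'(u)\le M$ for $u'\ge u$.

**Lemma 1.** *Under Assumption 2 the following hold, with constants $C_0,C_1\geq1$ depending only on $M$.*

*(a) Every profile satisfies $\int u^2e^\ell d\gamma\le C$, $|\ell'(u)|\le C(1+|u|)$, $\ell(u)\le C(1+|u|)$ and $\int e^{2\ell}d\gamma\le C_0$.*

*(b) For all $R,y,\omega$ there is a profile with $\ell'(u)=\sqrt\nu\,[\psi(y,\bar z+\sqrt\nu u)-g_R(y,\omega)]$. The function $g_R(y,\cdot)$ is $C$-Lipschitz.*

*(c) The process $G_R$ is a martingale. The function $\Phi$ is nondecreasing, bounded by $M$ and $C_1$-Lipschitz. It is strictly increasing if $\Phi(0)>0$.*

*(d) If $X$ is a linear combination of $Z$ and values of $\mathsf B$, then $\mathbb E[XG_R]=\Phi(R)\,\mathbb E[X(Z-\Omega_R)]$.*

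*Proof.* (a) For $u\sim e^\ell\gamma$, integration by parts gives $\mathbb E\ell'(u)=0$ and

$$\mathbb Eu^2=1+\mathbb E[u(\ell'(u)-\ell'(0))]\le1+M\,\mathbb E|u|.$$

Hence $\mathbb Eu^2\le(1+M)^2$ and $|\ell'(0)|\le M(1+M)$. Jensen's inequality gives $\int\ell\,d\gamma\le0$, so $\ell(0)\le M/2$. The remaining claims follow from $|\ell''|\le M$ and $\ell(u)\le\ell(0)+\ell'(0)u+M|u|$.

(b) Take $e^\ell\gamma$ to be the law of $(z-\bar z)/\sqrt\nu$ under $\pi$. By (a),

$$|\partial_\omega g_R|=|\operatorname{Cov}_\pi(\psi,z)|/\nu\le M\operatorname{Var}_\pi(z)/\nu\le C.$$

(c) Integrating $p(y\mid z+h)\ge p(y\mid z)e^{h\psi-Mh^2/2}$ over $y$ gives $\mathbb Ee^{h\psi(Y,Z)}\le e^{Mh^2/2}$, so $\mathbb E\psi^2\le M$. The variable $G_R$ is the conditional expectation of $\psi(Y,Z)$ given $Y$ and $(\Omega_{R'})_{R'\le R}$. It is therefore a martingale, and for $R'>R$,

$$\Phi(R')-\Phi(R)=\mathbb E(G_{R'}-G_R)^2\le\mathbb E\big(G_{R'}-g_{R'}(Y,\Omega_R)\big)^2\le C(R'-R).$$

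Suppose the left side vanishes. Given $(Y,\Omega_R)$, the variable $\Omega_{R'}$ has a positive density, so $g_{R'}(y,\cdot)$ equals a constant $c(y)$ for almost every $y$. But $g_{R'}=\partial_\omega\log\bar p(y\mid\omega)$, where $\bar p$ is the density of $Y$ given $\Omega_{R'}=\omega$. Thus $\int\bar p(y\mid0)e^{c(y)\omega}dy=1$ for all $\omega$. This forces $c=0$, and hence $\Phi(0)=0$.

(d) Write $X=c_1(Z-\Omega_R)+c_2\Omega_R+X'$, with $X'$ centered and independent of $(Y,Z,\Omega_R)$. Then use $G_R=\mathbb E[Z-\Omega_R\mid Y,\Omega_R]/\nu$. □

The block-cycle AMP method (BC-AMP) stores one contribution for each block and aggregates them.

---

**Algorithm 1: BC-AMP**

Given a block order $k_1,\dots,k_T$ and a cycle length $L$, set $x$, $R$ and all $s_k,r_k,\theta_k$ to zero.

For $t=1,\dots,T$, load block $k=k_t$ and repeat $L$ times:

1. $s_k\leftarrow g_R\big(y_k,\ A_kx-s_k/(1+R)\big)$, componentwise.
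2. $r_k\leftarrow\beta\Phi(R)$.
3. $\theta_k\leftarrow A_k^Ts_k/d+r_kx$.
4. $R\leftarrow\sum_h r_h$, and then $x\leftarrow\sum_h\theta_h/(1+R)$.

Return $x$.

---

**Remark 1.** For fixed $K,T,L$, the method stores $O(d)$ numbers. Since $g_R$ is Lipschitz in its second argument and $\|A\|=O(\sqrt d)$, clipping these numbers to $[-d,d]$ and rounding them to multiples of $d^{-3}$ changes the output by $o(1)$. Thus $O(d\log d)$ bits suffice. For $L=1$, steps 1 and 3 can be carried out one row at a time. With consecutive blocks in cyclic order, the method is then sequential.

## 3 Convergence analysis of the BC-AMP method

Let $x_j$, $R_j$ and $s^j=(s_1,\dots,s_K)\in\mathbb R^N$ be the values after $j$ inner iterations, and let $V_j=\operatorname{span}(x_1,\dots,x_j)$. The numbers $R_j$ are deterministic.

**Lemma 2.** *Suppose that Assumptions 1 and 2 hold. For any fixed finite sequence of inner iterations, $R_j$ is nondecreasing and*

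$$\|x_j-x_*\|^2\to\frac1{1+R_j},\qquad \|P_{V_j}x_*-x_j\|\to0,\qquad \frac{\|s^j-s^{j-1}\|^2}{d}\to R_j-R_{j-1}.$$

*Proof.* If $\Phi(0)=0$, all variables remain zero almost surely, and the claims reduce to $\|x_*\|\to1$. Otherwise, Lemma 1(c) and induction give $\delta_j:=\sqrt{R_j-R_{j-1}}>0$.

Condition on $x_*$ and put $v_0=x_*$, $\zeta_0=Ax_*$. The labels depend on $A$ only through $\zeta_0$. For $j\ge1$, let $w_j$ be the normalized component of $s^j$ orthogonal to $w_1,\dots,w_{j-1}$. If that component vanishes, take any unit vector orthogonal to them. Let $v_j$ be the normalized component of $A^Tw_j$ orthogonal to $v_0,\dots,v_{j-1}$.

Both $x_j$ and $A^Ts^j$ lie in $\operatorname{span}(v_0,\dots,v_j)$. Hence $w_j$ is determined by the labels and the products $Av_i$, $A^Tw_i$ with $i<j$. Given these, the part of $A$ acting between the two orthogonal complements is standard Gaussian. It follows that

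$$Av_j=\sqrt d\,w_j+\zeta_j+o(\sqrt d),\qquad j\ge1,\tag{5}$$

where the $\zeta_j$ are standard Gaussian vectors, independent of each other and of $(\zeta_0,y)$.

Since $\|x_*\|^2=1+O(d^{-1/2})$, the law of $\zeta_0$ has relative entropy $O(1)$ with respect to $N(0,I_N)$. In laws of large numbers we may therefore treat $\zeta_0$ as standard Gaussian too.

We prove by induction that

$$s^j=\sqrt d\sum_{i=1}^j\delta_iw_i+o(\sqrt d),\qquad (1+R_j)x_j=R_jv_0+\sum_{i=1}^j\delta_iv_i+o(1).\tag{6}$$

For $i<j$, the induction hypothesis and (5) give

$$Ax_i-\frac{s^i}{1+R_i}=\frac{R_i\zeta_0+\sum_{h=1}^i\delta_h\zeta_h}{1+R_i}+o(\sqrt d).$$

Jointly in $i$, the entries of the leading term are independent copies of $\Omega_{R_i}$. By Lemma 1(b), the block of $s$ computed at iteration $i+1$ thus consists of copies of $G_{R_i}$, up to an error of norm $o(\sqrt d)$. The martingale property yields

$$\|s^j-s^{j-1}\|^2/d\to\delta_j^2,\qquad \langle s^j-s^{j-1},s^i\rangle/d\to0\quad(i<j).$$

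As all $\delta_i$ are positive, the first relation in (6) follows. Expanding in the $v_i$ and using (5), we obtain

$$\frac1dA^Ts^j=\sum_{i=1}^j\delta_iv_i+\sum_{i=0}^j\frac{\langle\zeta_i,s^j\rangle}{d}\,v_i+o(1).$$

If block $k$ was last updated at iteration $h+1$, then by Lemma 1(d) it contributes $r_k(x_*-x_h)+o(1)$ to the last sum. Step 3 adds $r_kx_h$. Summing over the blocks proves the second relation in (6).

Consequently,

$$(1+R_j)(x_*-x_j)=v_0-\sum_{i=1}^j\delta_iv_i+o(1).$$

This gives the first limit, and also $\langle x_*-x_j,x_i\rangle\to0$ for $i\le j$. The limiting Gram matrix of $x_1,\dots,x_j$ is nonsingular, so $P_{V_j}(x_*-x_j)\to0$. □

Set

$$\beta_0=\min\{1/(32C_0),\,1/(2C_1)\}.$$

For $\beta\le\beta_0$, the update of $R$ within a cycle is a contraction with factor at most $1/2$. By induction on $t$, its value at the end of cycle $t$ converges, as $L\to\infty$, to the unique solution $\bar R_t$ of

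$$\bar R_t=\beta\sum_{u\in\mathcal L_t}\Phi(\bar R_u).\tag{7}$$

Here $\mathcal L_t$ contains, for each block visited up to cycle $t$, the index of its latest cycle. In particular, $t\in\mathcal L_t$. The increase in $R$ that one further inner iteration would produce tends to zero as $L\to\infty$.

**Remark 2.** The cyclic order maximizes every $\bar R_t$. Indeed, its sequence is nondecreasing, and its set $\mathcal L_t$ consists of the latest $\min(t,K)$ indices. The claim follows by induction in (7), because $R-\beta\Phi(R)$ is increasing.

## 4 The lower bound for general block methods

We shall run BC-AMP alongside an arbitrary method and reveal everything that it computes. The unknown part of $x_*$ then has a uniform direction $e$. The loaded block may still contain order $d$ nats of information on $e$. The next lemma shows that a subquadratic memory cannot carry this information away.

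We use the variational inequality

$$\mathbb E_P h\le \mathrm{KL}(P\|P')+\log\mathbb E_{P'}\exp(h).\tag{8}$$

If $e$ is uniform on the unit sphere of $\mathbb R^n$ and $w$ is a fixed unit vector, comparison with Gaussian moments gives $\mathbb E\exp(n\langle w,e\rangle^2/4)\le\sqrt2$. Hence, whenever the unit vector $w$ is a function of a random variable $X$,

$$\frac n4\,\mathbb E\langle w,e\rangle^2\le I(e;X)+1.\tag{9}$$

**Lemma 3.** *There is $\eta_0>0$, depending only on $M$, with the following property. Let $d^{-1/2}\le\eta\le\eta_0$, $d/2\le n\le d$ and $b\le d/(16C_0)$. Let $S\subseteq\mathbb R^b$ be a subspace of codimension at most $\eta^2d$.*

*Let $e$ be uniform on the unit sphere of $\mathbb R^n$. Given $e$, let $B$ have density $Q(Be)$ with respect to the law of a $b\times n$ matrix whose columns are independent standard Gaussian vectors of $S$. Suppose that, for some profiles $\ell_i$ and some constant $c$,*

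$$|\log Q(u)-\Lambda(u)-c|\le\eta(d+\|u\|^2)\quad(u\in S),\qquad \Lambda(u)=\sum_{i=1}^b\ell_i(u_i).\tag{10}$$

*Then every finitely valued random variable $\Pi$ with $H(\Pi)\le\eta d^2$ and $I(e;\Pi\mid B)\le\eta d$ satisfies*

$$I(e;\Pi)\le C\eta^{1/16}d.$$

*Proof.* **Step 1: normalization.** Lemma 1(a) gives

$$|\Lambda(u)-\Lambda(u')|\le C(\sqrt d+\|u\|+\|u'\|)\|u-u'\|.\tag{11}$$

Under the probability measure $\exp(\Lambda)\gamma$ on $\mathbb R^b$, the coordinates are independent and centered, with bounded variances. So, with probability at least $1/2$, both $\|u\|^2\le Cd$ and $\|u-P_Su\|^2\le C\eta^2d$. On this event,

$$\log Q(P_Su)\ge c+\Lambda(u)-C\eta d.$$

Since $\int Q(P_Su)\,d\gamma=1$, we obtain $c\le C\eta d$.

Add to the columns of $B$ independent standard Gaussian vectors of $S^\perp$, and call the result $B$ again. This leaves $I(e;\Pi\mid B)$ unchanged. Given $e$, the new matrix has density $Q(P_SBe)$ with respect to the standard Gaussian matrix law $P_0$.

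For $\eta_0\le1/16$, (10) and Lemma 1(a) give $\log Q(P_Su)\le Cd+\|u\|^2/8$. Hence $\mathbb E\exp(\|Be\|^2/8)\le\exp(Cd)$. The restriction of $B$ to $e^\perp$ is standard Gaussian, so $\mathbb E\|B\|^4\le Cd^2$. Finally, $\mathbb E\|P_{S^\perp}Be\|^2\le\eta^2d$, and (10)–(11) yield

$$\mathsf D:=\mathbb E\log Q(P_SBe)\le\mathbb E\Lambda(Be)+C\eta d.\tag{12}$$

**Step 2: replicas.** Let $W$ be finitely valued. Given $(B,W)$, draw $e_1,\dots,e_r$ independently from the conditional law of $e$. Each $(e_j,B,W)$ is distributed as $(e,B,W)$. Put $X=[e_1,\dots,e_r]$ and $\mathsf T_r=\mathrm{KL}(P_X\|\mu^{\otimes r})$, where $\mu$ is the uniform law.

The chain rule and convexity of relative entropy give

$$\mathsf T_r+\mathbb E\,\mathrm{KL}(P_{B\mid X}\|P_0)=\mathrm{KL}(P_{B,X}\|P_0\otimes\mu^{\otimes r})\le\mathrm{KL}(P_B\|P_0)+rI(e;B,W).$$

Since $\mathrm{KL}(P_B\|P_0)+I(e;B)=\mathsf D$, (12) implies

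$$\mathsf T_r+\mathbb E\,\mathrm{KL}(P_{B\mid X}\|P_0)\le r\big[\mathbb E\Lambda(Be)+I(e;W\mid B)+C\eta d\big].\tag{13}$$

**Step 3: two replicas are nearly orthogonal.** The Hermite expansion of $\exp(\ell_i)$ has constant term one and no linear term. For standard Gaussian variables $u,u'$ with correlation $\varrho$, it follows that

$$\mathbb E\exp(\ell_i(u)+\ell_i(u'))\le1+C_0\varrho^2.$$

Take $r=2$ and apply (8), given $X$, to $\Lambda(Be_1)+\Lambda(Be_2)$. Then (13) gives

$$\mathsf T_2\le C_0b\,\mathbb E\langle e_1,e_2\rangle^2+2I(e;W\mid B)+C\eta d.$$

Now $\mathsf T_2=I(e_1;e_2)$ and $n/4-C_0b\ge d/16$. By (9),

$$\mathbb E\big\|\mathbb E[ee^T\mid B,W]\big\|_F^2=\mathbb E\langle e_1,e_2\rangle^2\le C\Big(\eta+\frac{I(e;W\mid B)}d\Big).\tag{14}$$

**Step 4: many replicas are nearly orthonormal.** Put $q=\lceil\eta^{1/4}d\rceil$ and $r=\lceil\eta^{1/2}d\rceil$. Both are at most $n$ if $\eta_0$ is small. Let $U$ be spanned by $q$ leading eigenvectors of $\mathbb E[ee^T\mid B,\Pi]$. This matrix has trace one, so its other eigenvalues are at most $1/q$.

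Choose a $1/2$-net of the unit sphere of $U$ with at most $5^q$ points. It contains a point $w$ with $\langle w,e\rangle^2\ge\|P_Ue\|^2/2$. Let $W$ consist of $\Pi$ and the index of that point. Then $w$ is a function of $(B,W)$, and $I(e;W\mid B)\le\eta d+q\log5$. Thus (14) gives

$$\mathbb E\|P_Ue\|^2\le2\,\mathbb E\big\|\mathbb E[ee^T\mid B,W]\big\|_F\le C\eta^{1/8}.$$

Now draw $r$ replicas as in Step 2, this time with $W=\Pi$, and put $X'=P_{U^\perp}X$. Separating diagonal and off-diagonal entries, we find

$$\mathbb E\|X'^TX'-I_r\|_F^2\le r\,\mathbb E\|P_Ue\|^2+r^2/q.$$

The polar decomposition gives an orthonormal frame within Frobenius distance $\|X'^TX'-I_r\|_F$ of $X'$. Let $O=[o_1,\dots,o_r]$ be an orthonormal frame nearest to $X$, chosen as a function of $X$ alone. The triangle inequality gives

$$\frac1r\,\mathbb E\|X-O\|_F^2\le4\,\mathbb E\|P_Ue\|^2+\frac{2r}q\le C\eta^{1/8}.\tag{15}$$

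**Step 5: conclusion.** For fixed $O$, the vectors $Bo_j$ are independent and standard Gaussian under $P_0$. Hence $\exp(\sum_j\Lambda(Bo_j))$ has $P_0$-mean one. By (8), (11), (15) and $\mathbb E\|B\|^4\le Cd^2$,

$$\mathbb E\,\mathrm{KL}(P_{B\mid X}\|P_0)\ge\sum_j\mathbb E\Lambda(Bo_j)\ge r\,\mathbb E\Lambda(Be)-Cr\eta^{1/16}d.$$

So (13) gives $\mathsf T_r\le Cr\eta^{1/16}d$. Relative entropy with respect to a product measure is superadditive, and therefore

$$rI(e;\Pi)\le\mathbb E\,\mathrm{KL}(P_{X\mid\Pi}\|\mu^{\otimes r})=I(X;\Pi)+\mathsf T_r\le\eta d^2+\mathsf T_r.$$

Dividing by $r$ finishes the proof. □

We next show that a long cycle of BC-AMP leaves its block in the situation of Lemma 3. Fix a block order and run Algorithm 1 in exact arithmetic. Let $\mathcal G_t$ be the $\sigma$-algebra generated by:

- all labels and $\|x_*\|$;
- the variables computed in the first $t$ cycles;
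- the products $A_{k_u}x_j$ for $u\le t$ and $j\le uL$;
- the numbers $\langle x_*,x_j\rangle$ for $j\le tL$.

With $V=V_{tL}$, write $x_*=P_Vx_*+\rho e$, where $\rho\geq0$ and $\|e\|=1$. Both $P_Vx_*$ and $\rho$ are $\mathcal G_t$-measurable. Call a random quantity $X$ *negligible* if

$$\lim_{L\to\infty}\limsup_{d\to\infty}\mathbb P(|X|>\delta)=0\qquad\text{for every }\delta>0.$$

**Lemma 4.** *Suppose that Assumptions 1 and 2 hold and $\beta\le\beta_0$. Conditionally on $\mathcal G_t$, the direction $e$ is uniform on the unit sphere of $V^\perp$, and the blocks are independent given $x_*$.*

*For $t\ge1$ and $k=k_t$, the only unknown part of $D_k$ is $B=A_k|_{V^\perp}$. Its conditional law has the form required in Lemma 3, with $\operatorname{codim}S\le TL$, and (10) holds with a negligible $\mathcal G_t$-measurable $\eta$.*

*Proof.* Let $\mathbb Q$ be the law under which $x_*$ and $A$ keep their distributions, but the labels are drawn independently from $p(\cdot\mid0)$. Then

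$$\frac{d\mathbb P}{d\mathbb Q}=\prod_{i=1}^N\frac{p(y_i\mid a_i^Tx_*)}{p(y_i\mid0)}.\tag{16}$$

The information on $A$ in $\mathcal G_t$ consists of adaptively chosen products $A_hx_j$ and $A_h^Ts_h$. Under $\mathbb Q(\cdot\mid\mathcal G_t)$, the direction $e$ and the matrices $A_h$ are therefore independent. The direction is uniform, and each matrix is Gaussian conditioned on its linear constraints.

By induction on steps 3 and 4, all $\theta_h$ and all products $A_h^Ts_h$ belong to $V$. The constraints are thus invariant under rotations that fix $V$ pointwise. Hence the integral of (16) over the matrices does not depend on $e$, and $e$ remains uniform under $\mathbb P$. As (16) factors over the blocks, they remain independent given $x_*$.

For $k=k_t$, the matrix $A_kP_V$ is known. The remaining constraints say that the columns of $B$ lie in the subspace $S$ orthogonal to all values taken so far by $s_k$. Put $h=A_kP_Vx_*$ and $\nu=1/(1+R_{tL})$. For $u\in S$, Bayes' rule gives

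$$\log Q(u)=\sum_i\log p(y_{k,i}\mid h_i+\rho u_i)-\sqrt\nu\,\langle s_k,u\rangle+\text{const}.\tag{17}$$

The linear term may be inserted because it vanishes on $S$.

Let $s_k^+$ be the value that one further inner iteration would compute. Take the profiles of Lemma 1(b) at the entries of $\omega=A_kx_{tL}-\nu s_k$. The corresponding vector of means is $\bar z=A_kx_{tL}+\nu(s_k^+-s_k)$. The gradients of the right side of (17) and of $\Lambda$ are, respectively,

$$\rho\,\psi(y_k,h+\rho u)-\sqrt\nu\,s_k\qquad\text{and}\qquad\sqrt\nu\,\psi(y_k,\bar z+\sqrt\nu u)-\sqrt\nu\,s_k^+.$$

By Lemma 2 and the observation after (7), we have $\rho\to\sqrt\nu$, while $\|s_k^+-s_k\|/\sqrt d$ and $\|h-\bar z\|/\sqrt d$ are negligible. Also $\|\psi(y_k,\bar z)\|=O(\sqrt d)$, by comparison with $\psi(y_k,A_kx_*)$. Since $\psi$ is Lipschitz in $z$, the two gradients differ by at most $\eta(\sqrt d+\|u\|)$ with $\eta$ negligible. Integrating along the segment from $0$ to $u$ proves (10). □

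Consider now a deterministic block method with the same order, and let $\Pi_t=(W_1,\dots,W_t)$. Write $I_t$ for mutual information under $\mathbb P(\cdot\mid\mathcal G_t)$. It is a $\mathcal G_t$-measurable random variable.

**Lemma 5.** *Under the hypotheses of Lemma 4, if $m=o(d^2)$, then $I_t(x_*;\Pi_t)/d$ is negligible for every $t\le T$.*

*Proof.* The case $t=0$ is trivial. Assume the claim for $t-1$, and put $k=k_t$. For $u<t$ we have

$$I_{t-1}(x_*;W_u\mid\Pi_{u-1},D_k)\le I_{t-1}(x_*;W_u\mid\Pi_{u-1}).\tag{18}$$

If $k_u=k$, the left side is zero. Otherwise, note that each value of $\Pi_{u-1}$ defines a product set in the blocks. By Lemma 4, $W_u$ is then independent of $D_k$ given $(\mathcal G_{t-1},x_*,\Pi_{u-1})$. Write both sides of (18) as differences of conditional entropies of $W_u$. The subtracted terms agree, and conditioning on $D_k$ can only reduce the first term. This proves (18).

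Given $\mathcal G_{t-1}$, the new information in $\mathcal G_t$ is a function of $(x_*,D_k)$, and $W_t$ is a function of $(\Pi_{t-1},D_k)$. The chain rule and (18) give

$$\mathbb E\big[I_t(x_*;\Pi_t\mid D_k)\mid\mathcal G_{t-1}\big]\le I_{t-1}(x_*;\Pi_{t-1}\mid D_k)\le I_{t-1}(x_*;\Pi_{t-1}).$$

By the conditional Markov inequality, $I_t(e;\Pi_t\mid B)/d$ is negligible. Moreover, $\Pi_t$ takes at most $2^{Tm}$ values. In view of Lemma 4, we may apply Lemma 3 conditionally on $\mathcal G_t$ with a negligible $\eta$. This proves the claim for $t$. □

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold. Fix $K,T$ with $\alpha/K\le\beta_0$, and let $\delta>0$.*

*(i) For a prescribed block order, every sequence of block methods with $m=o(d^2)$ satisfies*

$$\mathbb P\Big(\operatorname{err}(\hat x)<\frac1{1+\bar R_T}-\delta\Big)\to0,$$

*where $\bar R_T$ is defined by (7).*

*(ii) For methods that choose the blocks adaptively, the same bound holds with the value $\bar R_T$ of the cyclic order.*

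*(iii) For any prescribed order and sufficiently large $L$, BC-AMP uses $O(d\log d)$ bits and satisfies*

$$\mathbb P\Big(\|\hat x-x_*\|^2>\frac1{1+\bar R_T}+\delta\Big)\to0.$$

*Proof.* By fixing a most favorable seed for each $d$, up to a vanishing loss, we may assume that the method is deterministic.

(i) Take $t=T$, and let $w$ be a unit vector of $V^\perp$ parallel to $P_{V^\perp}\hat x$. Given $\mathcal G_T$, it is a function of $\Pi_T$. By (9) and Lemma 5, $\langle w,e\rangle^2$ is negligible. Projecting onto $V^\perp$ gives

$$\operatorname{err}(\hat x)\ge\rho^2\big(1-\langle w,e\rangle^2\big).$$

By Lemma 2, $\rho^2-1/(1+\bar R_T)$ is negligible. The left side does not depend on $L$, so letting $d\to\infty$ and then $L\to\infty$ proves (i).

(ii) For each of the $K^T$ orders, consider the method that follows this order and imitates the given method as long as their choices agree. One of these methods always produces the given output. Apply (i), Remark 2 and a union bound.

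(iii) This follows from Lemma 2, (7) and Remark 1. □

## 5 Complexity in epochs for infinite and finite sums

Since $\Phi$ is bounded and Lipschitz, Picard iteration shows that (3) has a unique solution, which is Lipschitz. Let $R_\infty$ be the smallest nonnegative root of $R=\alpha\Phi(R)$. For sequential methods, no restriction on $\alpha$ is needed.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, and fix $\tau,\delta>0$. Every sequence of sequential methods with $\tau$ epochs and $o(d^2)$ bits satisfies*

$$\mathbb P\Big(\operatorname{err}(\hat x)<\frac1{1+R(\tau)}-\delta\Big)\to0.$$

*There is a sequential method with $\tau$ epochs and $O(d\log d)$ bits for which*

$$\mathbb P\Big(\|\hat x-x_*\|^2>\frac1{1+R(\tau)}+\delta\Big)\to0.$$

*Moreover, $R(\tau)$ is nondecreasing and tends to $R_\infty$ as $\tau\to\infty$.*

*Proof.* Divide the data into $K$ consecutive blocks, with $K\ge\alpha/\beta_0$. For large $d$, a sequential method is a block method with the cyclic order and at most $\lceil\tau K\rceil+1$ cycles, so Theorem 1 applies. Conversely, BC-AMP with $L=1$ and $\lfloor\tau K\rfloor-1$ cycles is sequential, and Lemma 2 gives its error. The two scalar recursions are

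$$\bar R_t=\frac\alpha K\sum_{\max(t-K,0)<u\le t}\Phi(\bar R_u),\qquad R_t=\frac\alpha K\sum_{\max(t-K,0)<u\le t}\Phi(R_{u-1}).$$

The values $R(t/K)$ satisfy both up to an error $O(1/K)$. By the discrete Grönwall inequality, both sequences differ from $R(t/K)$ by $O(1/K)$, uniformly for $t\le\tau K+2$. Taking $K$ large proves the two bounds.

The sequence $R_t$ is nondecreasing and, by induction, at most $R_\infty$. The same holds for $R(\cdot)$. By (3), its limit is a root of $R=\alpha\Phi(R)$, and hence equals $R_\infty$. □

We turn to problem (2) for linear regression with $N(0,\sigma^2)$ noise, $\sigma>0$, and the penalty that matches the prior. Then

$$x_{\mathcal N}=\arg\min_x\Big\{f_{\mathcal N}(x)+\frac d{2N}\|x\|^2\Big\},\qquad\Phi(R)=\frac1{\sigma^2+(1+R)^{-1}}.$$

Since $\Phi$ is increasing and concave with $\Phi(0)>0$, the number $\kappa=\alpha\Phi'(R_\infty)$ lies in $(0,1)$.

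**Corollary 1.** *In this model, both bounds of Theorem 2 hold for $\|\hat x-x_{\mathcal N}\|^2$, with $1/(1+R(\tau))$ replaced by*

$$\varepsilon(\tau)=\frac1{1+R(\tau)}-\frac1{1+R_\infty}>0.$$

*As $\tau\to\infty$, we have $\varepsilon(\tau)=e^{-(\lambda+o(1))\tau}$, where $\lambda$ is the positive root of $\kappa(e^\lambda-1)=\lambda$. It satisfies*

$$\log(1/\kappa)<\lambda<2\log(1/\kappa).$$

*Proof.* Given the data, $x_*-x_{\mathcal N}$ is centered Gaussian with covariance $(dI_d+A^TA/\sigma^2)^{-1}\preceq I_d/d$. By the Marchenko–Pastur theorem [18], its trace tends to the positive root of $1/\nu=1+\alpha/(\sigma^2+\nu)$, which is $1/(1+R_\infty)$. For any estimate computed from the data, it follows that

$$\|\hat x-x_*\|^2=\|\hat x-x_{\mathcal N}\|^2+\frac1{1+R_\infty}+o\big(1+\|\hat x-x_{\mathcal N}\|\big).$$

Theorem 2 now gives both bounds.

Put $\Delta=R_\infty-R$. This function is positive, because a first zero would contradict (3) and the strict monotonicity of $\Phi$. If $0<\kappa_-<\kappa<\kappa_+<1$, then for large $\tau$,

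$$\kappa_-\int_{\tau-1}^\tau\Delta(u)\,du\le\Delta(\tau)\le\kappa_+\int_{\tau-1}^\tau\Delta(u)\,du.$$

The corresponding equalities are solved by multiples of $e^{-\lambda_\pm\tau}$, where $\lambda_\pm>0$ and $\kappa_\pm(e^{\lambda_\pm}-1)=\lambda_\pm$. Choose multiples that strictly bracket $\Delta$ on a late interval of length one. A first later contact would contradict these inequalities. Letting $\kappa_\pm\to\kappa$ gives the rate. The last claim follows from $e^{\lambda/2}<(e^\lambda-1)/\lambda<e^\lambda$. □

**Remark 3.** Letting first $d\to\infty$ and then $\varepsilon\to0$, a squared distance $\varepsilon$ to $x_{\mathcal N}$ costs exactly $(1+o(1))\log(1/\varepsilon)/\lambda$ epochs. The full-batch case $K=L=1$ of Algorithm 1 has $R_j=\alpha\Phi(R_{j-1})$, and hence rate $\kappa$ per epoch. In this regime mini-batches do save epochs, but no sequential method with subquadratic memory saves more than a factor of two.

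**Remark 4.** For non-convex losses the effect of memory can be much larger. Take $y\in\{0,1\}$ with $p(1\mid z)=\frac12-\frac14\cos z$. By symmetry, $\Phi(0)=0$, so $R\equiv0$. For any fixed $\alpha$ and $\tau$, no sequential method with $o(d^2)$ bits attains a nonzero limiting correlation with $x_*$.

With $O(d^2\log d)$ bits, one epoch suffices to form $N^{-1}\sum_iy_ia_ia_i^T$. Given $x_*$, its expectation is a multiple of the identity plus $\frac14e^{-\|x_*\|^2/2}x_*x_*^T$. Standard covariance concentration and eigenvector perturbation bounds then give $\operatorname{err}=O(1/\alpha)$ for its leading eigenvector when $\alpha$ is large.

## 6 Conclusions

For regular Gaussian generalized linear models, equation (3) gives the exact limiting trade-off between accuracy and epochs for sequential methods with subquadratic memory. Increasing the memory from $O(d\log d)$ to any $o(d^2)$ brings no improvement in this limit. On sufficiently small fixed blocks, cycles of message passing steps approach the accuracy of any other processing of those blocks.

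The results require isotropic Gaussian features and parameter, and a number of epochs that stays fixed as $d\to\infty$. The optimal method also uses the likelihood. The lower bound relies on a partition of the data fixed in advance, so it does not cover methods that regroup individual observations into new random mini-batches, as LSNM-BB does. Extending it to such sampling, to other priors and to a growing number of epochs is left open.
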